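# The Optimal Query Complexity of Regularizing the Top Hessian Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigen-SAM lowers the top Hessian eigenvalue by repeatedly estimating its eigenvector from scratch. This appears wasteful, since the Hessian changes little between updates. We prove that, in the worst case, the repetition cannot be avoided. We study the problem of finding an ε-flat minimum: a point within ε of an ε-stationary point of the top eigenvalue on the manifold of minimizers. No eigenvalue gap is assumed. With gradients and Hessian-vector products at noise level σ, the minimax number of queries in high dimension is

$$\varepsilon^{-5}+\sigma^2\varepsilon^{-8},$$

up to logarithmic factors. The lower bound holds for every adaptive randomized algorithm. It equals the cost of $\varepsilon^{-4}$ independent eigenvector computations, so warm starts and implicit alignment cannot improve either exponent. A two-sided variant of Eigen-SAM with Chebyshev iteration attains the bound.

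## 1 Introduction

The largest eigenvalue of the Hessian is a standard measure of sharpness, and several training methods aim to reduce it. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) does so implicitly when its perturbation aligns with the top eigenvector (Wen et al., 2022; Bartlett et al., 2023). Luo et al. (2024) observed that this alignment is poor in practice. Their method, Eigen-SAM, periodically runs power iteration from a random vector and adds the result to the perturbation.

Two questions remain after their work. The first is whether such a method provably finds flat minima. Their convergence theorem controls the gradient of the loss, and their account of eigenvalue regularization assumes a gap below the top eigenvalue. Minimizing a top eigenvalue tends to close this gap (Overton, 1992). The second question is the one they name as future work: can the expense of estimating eigenvectors be reduced? An algorithm might track the eigenvector, recycle Krylov spaces, or let its own oscillations perform the power iteration.

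In this paper, we answer both questions by determining the oracle complexity of the task. Our contributions are the following:

- We prove that every randomized algorithm needs $\Omega\big((\varepsilon^{-5}+\sigma^2\varepsilon^{-8})/\log(1/\varepsilon)\big)$ queries to find an ε-flat minimum (Theorem 4.1). This is our main result. It holds even if derivatives of order three and higher are supplied in full.
- We give a variant of Eigen-SAM that matches this bound up to logarithms, with no alignment or gap assumption (Theorem 5.1).
- We deduce the optimal dependence on the batch size. Larger batches give a linear speedup until their size reaches about $\varepsilon^{-3}$, and no polynomial speedup afterwards (Corollary 5.2).

## 2 Related work

**Finding flat minima.** Arora et al. (2022) and Wen et al. (2022) derive limiting flows that decrease a simple top eigenvalue along a manifold of minimizers. Caporali et al. (2026) obtain sharpness reduction from Polyak-type step sizes, also for a simple top eigenvalue. Ahn et al. (2024) introduced the complexity question for the normalized Hessian trace. They use $O(\varepsilon^{-6})$ gradient queries to make its gradient along the manifold smaller than ε. We adapt their formulation to the top eigenvalue, which is nonsmooth and nonlinear in the Hessian.

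**Weakly convex optimization.** The top Hessian eigenvalue is weakly convex. Davis and Drusvyatskiy (2019) find near-stationary points of such functions with $O(\varepsilon^{-4})$ subgradients, and our upper bound follows their Moreau envelope argument. Li and Pan (2026) prove a matching lower bound for general weakly convex functions. In both works a subgradient costs one query, so neither addresses whether the work of computing subgradients can be shared between steps.

**Matrix-vector complexity.** Simchowitz et al. (2018) show that finding $r$ leading eigenvectors of a fixed matrix takes $\Omega(r\log d/\sqrt{\mathrm{gap}})$ products. This is the closest precedent for our Lemma A.6. Our version must also allow the algorithm a constant-overlap hint for every target vector, and exact knowledge of each block of vectors that it has approximated. We use rotation invariance to reduce adaptive queries to Krylov information, as in Chewi et al. (2023); see also Dereziński et al. (2026) and Shamir (2026) for linear systems. Hiding random directions in flat regions is standard (Woodworth and Srebro, 2016; Carmon et al., 2020). Our eigenvector routine combines the stochastic Chebyshev recurrence of Xu et al. (2018) with a growth argument in the spirit of Allen-Zhu and Li (2017).

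## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm of a matrix or multilinear form. The sharpness of a loss $f:\mathbb R^d\to\mathbb R$ is $S(x)=\lambda_1(\nabla^2f(x))$. A *top density* of a symmetric matrix is a positive semidefinite matrix of trace one supported on its top eigenspace. For fixed $W$, let $\nabla^3f(x)[W]=\nabla_x\langle W,\nabla^2f(x)\rangle$. A tilde on $O$ or $\Theta$ hides powers of $\log(d/\varepsilon)$.

### 3.2 Loss and oracle

We study the phase of training that begins on reaching the minimizers. Fix a constant $L\ge1$.

**Assumption 3.1.** The loss $f$ is $C^4$. The set $\Gamma$ is a closed embedded $C^2$ submanifold of $\mathbb R^d$, without boundary, consisting of local minimizers of $f$. Let $\Gamma_1=\{x:\operatorname{dist}(x,\Gamma)\le1\}$.

1. At each $\theta\in\Gamma$, the kernel of $\nabla^2f(\theta)$ is the tangent space, and all other eigenvalues are at least $1/L$.
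2. On $\Gamma_1$, both $\|\nabla^3f\|_{\rm op}$ and $\|\nabla^4f\|_{\rm op}$ are at most $L$.
3. The algorithm is given a point $x_0\in\Gamma$ with $S(x_0)\le L$.

**Assumption 3.2.** The mini-batch losses $f_\gamma=f+\xi_\gamma$, $\gamma=1,2,\dots$, are i.i.d. $C^2$ functions. For $x\in\Gamma_1$ and unit $v$, the noises $\nabla\xi_\gamma(x)$ and $\nabla^2\xi_\gamma(x)v$ have mean zero, and

$$\mathbb E\exp\big(\|\nabla\xi_\gamma(x)\|^2/\sigma^2\big)\le e,\qquad \mathbb E\|\nabla^2\xi_\gamma(x)v\|^2\le\sigma^2 .$$

The case $\sigma=0$ means $f_\gamma=f$.

A *query* $(\gamma,x,v)$ returns $f_\gamma(x)$, $\nabla f_\gamma(x)$ and $\nabla^2f_\gamma(x)v$. Algorithms may query anywhere, reuse mini-batches, and use unlimited memory and computation.

### 3.3 Choice of flatness criterion

Let $P_\theta$ project onto the tangent space of $\Gamma$ at $\theta$. The subdifferential of sharpness along $\Gamma$ is

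$$\partial_\Gamma S(\theta)=\{P_\theta\nabla^3f(\theta)[W]:\ W\text{ is a top density of }\nabla^2f(\theta)\}.$$

**Definition 3.1.** A point $\theta\in\Gamma$ is *ε-stationary* if $\partial_\Gamma S(\theta)$ contains a vector of norm at most ε. A point $x$ is an *ε-flat minimum* if it lies within distance ε of an ε-stationary point.

This is the usual criterion for weakly convex problems. The tolerance in distance accounts for the jump of the subdifferential where eigenvalues meet.

## 4 Eigenvector estimation cannot be amortized

Section 4.1 explains the exponents. Section 4.2 states the lower bound and outlines its proof.

### 4.1 Heuristic derivation of the rate

A subgradient method for $S$ takes $\varepsilon^{-4}$ steps. Each step needs a vector whose Rayleigh quotient is within $\delta\approx\varepsilon^2$ of the top eigenvalue. Computing one from scratch costs about $\delta^{-1/2}+\sigma^2\delta^{-2}$ queries. The total is

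$$\varepsilon^{-4}\cdot(\varepsilon^{-1}+\sigma^2\varepsilon^{-4}).$$

Optimality of each factor does not imply optimality of the product. Successive Hessians are almost equal, and a single query can serve many eigenvalue problems. For example, one product with a block-diagonal Hessian advances the Lanczos method in every block at once.

### 4.2 Formal lower bound

**Theorem 4.1 (Lower bound).** There are universal positive constants $L_0,c,C,\varepsilon_0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\sigma\in[0,1]$ and $d\ge\varepsilon^{-C}$. For every randomized algorithm making at most

$$c\,\frac{\varepsilon^{-5}+\sigma^2\varepsilon^{-8}}{\log(1/\varepsilon)}$$

queries, there is an instance of Assumptions 3.1 and 3.2, with $L=L_0$, on which it returns an ε-flat minimum with probability at most $1/2$.

In this instance $f$ is $C^\infty$, and $\Gamma$ is a linear subspace equal to the set of global minimizers. Every $f_\gamma$ and $\nabla f_\gamma$ vanishes on $\Gamma$. The conclusion still holds if each query also returns all tensors $\nabla^jf_\gamma(x)$, $j\ge3$.

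The proof is in Appendix A. It has three parts.

**A landscape with many stages.** The Hessian has one matrix block $H+X$, where $H$ is hidden and $X$ is a parameter. It also has $K\approx\varepsilon^{-2}/\log(1/\varepsilon)$ scalar blocks at staggered heights. Lowering scalar block $k$ requires a hidden direction, its *key*. The oracle discloses this key only when $X$ encodes a particular set of $N\approx\varepsilon^{-2}$ top eigenvectors of $H$. We show that every ε-stationary point uses all $K$ keys.

**A reduction to a game.** All stages share the same $H$, so a query gives only two products with it. The algorithm must therefore approximate $KN$ prescribed eigenvectors across a spectral gap of order $\varepsilon^2$. There is one complication. An exact oracle reveals a block of eigenvectors perfectly once the algorithm comes close to it.

**The cost of the game.** For exact products, we build a determinant that is a polynomial of degree at most the number of products. It equals one at the top eigenvalue and is exponentially small in $KN$, in geometric mean, on the rest of the spectrum. This forces its degree to be of order $KN/\varepsilon$ or more. The revealed blocks enter triangularly and do not change its value at the top. For noisy products, we use a change of measure.

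## 5 Chebyshev Eigen-SAM: a nearly optimal method

### 5.1 Proposed method

We make two structural changes to Eigen-SAM. First, we replace power iteration by a Chebyshev recurrence. Second, we perturb along the estimated eigenvector alone, in both directions. This cancels the term linear in the radius ρ:

$$\tfrac12\big(\nabla f(x+\rho v)+\nabla f(x-\rho v)\big)=\nabla f(x)+\tfrac{\rho^2}{2}\nabla^3f(x)[vv^\top]+O(\rho^3).\tag{1}$$

The learning rate can then be a constant.

**Algorithm 1 (Chebyshev Eigen-SAM).** For $k=0,\dots,T-1$:

1. Use Lemma B.1 to find a unit vector $v_k$ with $v_k^\top\nabla^2f(x_k)v_k\ge S(x_k)-\rho^2$, with failure probability at most $\rho^5$.
2. Let $\hat g_\pm$ be averages of $m$ fresh mini-batch gradients at $x_k\pm\rho v_k$.
3. Set $x_{k+1}=x_k-\frac\eta2(\hat g_++\hat g_-)$.

Return one of $x_0,\dots,x_{T-1}$ uniformly at random.

The algorithm needs no description of $\Gamma$ and keeps no spectral information between steps.

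### 5.2 Analysis of the computational cost

**Theorem 5.1 (Upper bound).** Suppose Assumptions 3.1 and 3.2 hold and ε is sufficiently small in terms of $L$. There are parameters

$$\eta=\Theta(1),\quad \rho=\Theta(\varepsilon),\quad T=\Theta(\varepsilon^{-4}),\quad m=O\big(1+\sigma^2\varepsilon^{-4}\log(1/\varepsilon)\big)$$

for which Algorithm 1 returns an ε-flat minimum with probability at least $2/3$. It makes $\widetilde O(\varepsilon^{-5}+\sigma^2\varepsilon^{-8})$ queries. All constants depend only on $L$.

The proof is in Appendix B.

**Corollary 5.2 (Batch size).** Fix $L\ge L_0$ and let $d\ge\varepsilon^{-C}$. Suppose each mini-batch averages $B$ independent sample losses that satisfy Assumption 3.2 with $\sigma=1$. The minimax number of mini-batch queries needed to find an ε-flat minimum with probability $2/3$ is $\widetilde\Theta(\varepsilon^{-5}+\varepsilon^{-8}/B)$.

*Proof.* The averages have noise level $O(B^{-1/2})$ by inequality (9) below, so Theorem 5.1 gives the upper bound. The noise in the proof of Theorem 4.1 is a centered Gaussian quadratic form proportional to σ. An average of $B$ copies at level one therefore has exactly the law used at level $B^{-1/2}$. ∎

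## 6 Conclusion

Finding a flat minimum, as measured by the top Hessian eigenvalue, costs $\varepsilon^{-5}+\sigma^2\varepsilon^{-8}$ queries up to logarithms. The strategy behind Eigen-SAM, which is to estimate an eigenvector afresh and then perturb along it, achieves this rate after two modifications. No method based on gradients and Hessian-vector products, whether its regularization is implicit or explicit, has a better worst-case exponent.

## References

- Ahn, K., Jadbabaie, A., and Sra, S. (2024). How to escape sharp minima with random perturbations. *ICML*.
- Allen-Zhu, Z. and Li, Y. (2017). Follow the compressed leader. *ICML*.
- Arora, S., Li, Z., and Panigrahi, A. (2022). Understanding gradient descent on the edge of stability in deep learning. *ICML*.
- Bartlett, P., Long, P., and Bousquet, O. (2023). The dynamics of sharpness-aware minimization. *JMLR*, 24.
- Caporali, F., Altschuler, J., and Hanin, B. (2026). A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.
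- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29.
- Dereziński, M., Epperly, E., and Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- Juditsky, A. and Nemirovski, A. (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
- Kailath, T. (1980). *Linear Systems*. Prentice-Hall.
- Li, J. and Pan, S. (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
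- Luo, H., Truong, T., Pham, T., Harandi, M., Phung, D., and Le, T. (2024). Explicit eigenvalue regularization improves sharpness-aware minimization. *NeurIPS*. arXiv:2501.12666.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Overton, M. (1992). Large-scale optimization of eigenvalues. *SIAM Journal on Optimization*, 2.
- Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Wen, K., Ma, T., and Li, Z. (2022). How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Xu, P., He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2018). Accelerated stochastic power iteration. *AISTATS*.

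# Appendix

## A Proof of Theorem 4.1

Constants in $O(\cdot)$ are universal in this appendix. They do not depend on the parameter $\alpha\in(0,1)$ introduced below. We first fix α sufficiently small and then take $N$ sufficiently large.

### A.1 The hard instance

Fix three smooth functions.

- A cutoff χ, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $\chi'<0$ on $(1,2)$.
- A radial function $\psi(z)=\psi_0(\|z\|)$, where $\psi_0$ is convex, $\psi_0(a)=a^2/2$ on $[0,2]$, and $\psi_0'=3$ on $[4,\infty)$. Then $\psi(z)\ge\|z\|-1/2$.
- An even convex function φ, zero on $[-1,1]$, with $\varphi'=1$ on $[2,\infty)$. Then $\varphi(\tau)\ge|\tau|-2$.

For a unit vector $u$, define $w_u(z)=\psi(z)-\langle u,z\rangle_+^2\,\chi(\|z\|)$.

**Lemma A.1.** There is a universal $c_0\in(0,1]$ such that $w_u(z)\ge-c_0$ implies

$$\|\nabla w_u(z)\|\ \ge\ c_0\min(\|z\|,1)\ \ge\ c_0\min\big(|w_u(z)|^{1/2},1\big).$$

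*Proof.* Put $a=\|z\|$ and $t=\langle u,z\rangle$. For $a\le1$, the gradient $z-2t_+u$ has norm $a$, and $|w_u|\le a^2/2$. For $a\ge2$, the gradient has norm at least $2$. In between,

$$\nabla w_u=\big(a-t_+^2\chi'(a)\big)z/a-2t_+\chi(a)u .$$

It can vanish only if $z=au$ and $2\chi(a)=1-a\chi'(a)$. This forces $\chi(a)>1/2$, so $w_u=a^2(1/2-\chi(a))<0$. Both $w_u$ and $\|\nabla w_u\|$ are fixed continuous functions of $(a,t)$. Compactness of $\{1\le a\le2,\ |t|\le a\}$ gives $c_0$. ∎

Choose the parameters

$$N=\lfloor\alpha^4\varepsilon^{-2}\rfloor,\quad s=N^{-1/2},\quad \Delta=s^2\log N,\quad K=\Big\lfloor\frac{c_0}{4\Delta}\Big\rfloor,\quad r=KN,\quad g=\frac{10^6}{N},\quad n=2N^{20}.$$

In particular $\varepsilon\le\alpha^2s$.

Let $H$ be a symmetric $n\times n$ matrix with spectrum in $\{0\}\cup[-1,-g]$, and let Π project onto its kernel. Let $U,V\in\mathbb R^{n\times r}$ each have orthonormal columns, with

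$$\Pi U=V/\sqrt2 .$$

The distribution of $(H,U,V)$ is specified in Section A.3. Split $U$ and $V$ into blocks $U_k,V_k$ of $N$ columns, $k=1,\dots,K$, and set

$$E_k=\tfrac2NU_kU_k^\top,\qquad W_k=\tfrac1NV_kV_k^\top,\qquad X_k^*=\tfrac12(E_k-W_k).$$

Then $\|E_k\|=2s$, $\|W_k\|=s$, and $\|X_k^*-X_j^*\|\ge s/\sqrt2$ for $j\ne k$. Let the keys $u_1,\dots,u_K$ be uniform unit vectors in $\mathbb R^n$, independent of each other and of everything else.

The variables are $x=(\theta,y)$, with $\theta=(X,\tau,z_1,\dots,z_K)$ and $y=(y_0,y_1,\dots,y_K)$. Here $X$ is a symmetric $n\times n$ matrix, $z_k,y_0\in\mathbb R^n$, and $\tau,y_1,\dots,y_K\in\mathbb R$. The dimension is at most $N^{41}$. For larger $d$, we add coordinates on which $f$ does not depend. With $t_k=\langle u_k,z_k\rangle$, define

$$\begin{aligned}
\mathrm{key}_k&=t_k^2\Big[1-\chi\big(t_k/\sqrt{\alpha^4s^2+y_k^2}\big)\Big]\chi(\|z_k\|),\\
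\mathrm{lock}_k&=\alpha s\,t_k\,\chi(\|z_k\|/s)\,\chi(100\|X-X_k^*\|/s)\,\chi(|y_k|/s),\\
b_k&=-k\Delta-\langle E_k,X\rangle+\psi(z_k)-\mathrm{key}_k-\mathrm{lock}_k .
\end{aligned}$$

The loss is

$$f=\tfrac12\big(10+\psi(X)+\varphi(\tau)\big)\|y\|^2+\tfrac12y_0^\top(H+X+\tau I)y_0+\tfrac12\sum_{k=1}^Ky_k^2(b_k-\tau).\tag{2}$$

**Lemma A.2.** The loss (2) satisfies Assumption 3.1 with $\Gamma=\{y=0\}$, $x_0=0$ and a universal constant $L_0$. Its global minimizers are exactly the points of Γ.

*Proof.* We have $\mathrm{key}_k\le4$, $|\mathrm{lock}_k|\le1$, $k\Delta\le1$ and $|\langle E_k,X\rangle|\le\|X\|$. With the lower bounds on ψ and φ, this gives $f\ge\|y\|^2/2$. On Γ, the only nonzero block of the Hessian is the $y$ block,

$$A(\theta)=\big(10+\psi(X)+\varphi(\tau)\big)I+\operatorname{diag}\big(H+X+\tau I,\ b_1-\tau,\dots,b_K-\tau\big)\succeq I,\tag{3}$$

where each $b_k$ is evaluated at $y=0$. Also $S(0)=10$. It remains to bound third and fourth derivatives on $\|y\|\le1$.

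Apart from keys and locks, $f$ is a quadratic form in $y$ with a block-diagonal matrix. The θ-derivatives of orders one to four of each block are bounded independently of the dimension. Every nonzero third or fourth derivative involves at least one θ-derivative, so this part is controlled.

The function $(t,y,a)\mapsto y^2t^2[1-\chi(t/\sqrt{a^2+y^2})]$ extends smoothly to $\mathbb R^3\setminus\{0\}$ and is homogeneous of degree four. Its derivatives of order at most four are thus bounded on bounded sets. This controls each term $y_k^2\mathrm{key}_k$. These terms use disjoint groups of variables, so by Cauchy–Schwarz their sum obeys the same bound.

Finally, $y_k^2\mathrm{lock}_k$ is $\alpha s^4$ times a function of $(X-X_k^*,z_k,y_k)/s$ with bounded derivatives. These terms have disjoint supports in $X$. ∎

### A.2 Every stationary point uses every key

**Lemma A.3.** For every $X$, every top density $W$ of $H+X$, and every $k$,

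$$\langle W-W_k,\,X-X_k^*\rangle\ge-3\cdot10^{-6}s^2 .$$

*Proof.* We have $\Pi X_k^*\Pi=0$ and $\|X_k^*\|_{\rm op}\le s^2$. For a unit vector $v$ with $a=\|(I-\Pi)v\|$, it follows that

$$v^\top(H+X_k^*)v\le(3a-10^6a^2)s^2\le3\cdot10^{-6}s^2 .$$

Thus $\langle W,H+X_k^*\rangle\le3\cdot10^{-6}s^2$. Since $W_k$ is supported on $\ker H$, we also have

$$\langle W,H+X\rangle\ge\langle W_k,H+X\rangle=\langle W_k,X-X_k^*\rangle .$$

Subtracting gives the claim. ∎

**Lemma A.4.** If $\theta\in\Gamma$ is $\alpha^2s$-stationary, then $\|z_j\|\le2$ and $t_j\ge\sqrt{c_0}/2$ for all $j$.

*Proof.* Write $w_k=w_{u_k}(z_k)$. It suffices to show that $w_j<-c_0/4$ for all $j$. Suppose instead that some $w_j\ge-c_0/4$.

By (3), there are a probability vector $(\pi_0,\dots,\pi_K)$, supported on blocks that attain the top eigenvalue, and a top density $W$ of $H+X$, such that the vector $p$ with components

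$$p_X=\nabla\psi(X)+\pi_0W-\sum_{k\ge1}\pi_kE_k+O(\alpha s),\qquad p_\tau=\varphi'(\tau)+2\pi_0-1,\qquad p_{z_k}=\pi_k\nabla_{z_k}b_k$$

has norm at most $\alpha^2s$. The error term in $p_X$ is the gradient of the locks.

At $y=0$, the function $\psi(z_k)-\mathrm{key}_k$ differs from $w_k$ only for $0<t_k<2\alpha^2s$. The difference is $O(s^2)$ in value and $O(\alpha^2s)$ in gradient. Each lock is $O(s^2)$ in value and $O(\alpha s)$ in gradient.

*Step 1: $X$ is small.* Since $H\preceq0$,

$$\langle W,X\rangle\ge\langle W,H+X\rangle\ge\langle W_1,H+X\rangle\ge-s\|X\| .$$

Pairing $p_X$ with $X$ gives $\psi_0'(\|X\|)=O(s)$. Hence $\|X\|=O(s)$, and $b_k=-k\Delta+w_k+O(s^2)$ for every $k$.

*Step 2: one scalar block dominates.* Let $\bar b=\max_kb_k$. Our supposition gives $\bar b\ge-c_0/2-O(s^2)$. Every $k\ge1$ with $\pi_k>0$ has $b_k=\bar b$, and therefore

$$w_k=\bar b+k\Delta+O(s^2)\ge-c_0 .$$

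So Lemma A.1 applies to these $k$. Let $\ell\in\{1,\dots,K\}$ minimize $|\bar b+\ell\Delta|$. Then $|\bar b+k\Delta|\ge|k-\ell|\Delta/2$. Since $\Delta/s^2=\log N$ is large, each $k\notin\{0,\ell\}$ with $\pi_k>0$ satisfies

$$|w_k|\ge|k-\ell|\Delta/4,\qquad \|\nabla_{z_k}b_k\|\ge c_0\sqrt{|k-\ell|\Delta}/4 .$$

By Cauchy–Schwarz and $K\le N$,

$$\sum_{k\notin\{0,\ell\}}\pi_k\le\|p\|\Big(\sum_{k\notin\{0,\ell\}}\frac{16}{c_0^2|k-\ell|\Delta}\Big)^{1/2}=O(\alpha^2).$$

*Step 3: the matrix block has half the weight.* Note that $|\lambda_1(H+X)|=O(s)$. If $\tau<-1$, the matrix block lies strictly below the highest scalar block. Then $\pi_0=0$ and $p_\tau\le-1$, which is impossible. Thus $\varphi'(\tau)\ge0$, so $\pi_0\le1/2+\alpha^2$ and $\pi_\ell\ge1/4$. It follows that

$$\|\nabla_{z_\ell}b_\ell\|\le4\alpha^2s .\tag{4}$$

Lemma A.1 now gives $\|z_\ell\|=O(\alpha s)$. So $\|z_\ell\|<s$, and $\bar b=b_\ell\le O(s^2)$. If $\tau>1$, all scalar blocks would lie strictly below the matrix block, contradicting $\pi_\ell>0$. Hence $\varphi'(\tau)=0$, and both $\pi_0$ and $\pi_\ell$ equal $1/2+O(\alpha^2)$.

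*Step 4: lock $\ell$ is open.* The bound on $p_X$ now reads

$$(X-X_\ell^*)+\pi_0(W-W_\ell)=O(\alpha s).$$

Pairing with $X-X_\ell^*$ and applying Lemma A.3 gives

$$\|X-X_\ell^*\|\le O(\alpha s)+\sqrt3\cdot10^{-3}s<s/100 .$$

All cutoffs in $\mathrm{lock}_\ell$ therefore equal one near θ, and

$$\langle u_\ell,\nabla_{z_\ell}b_\ell\rangle=-|t_\ell|+O(\alpha^2s)-\alpha s\le-\alpha s/2 .$$

For small α, this contradicts (4). ∎

### A.3 Reduction to an eigenvector game

Let $D$ be diagonal, with eigenvalue $\nu_0=0$ of multiplicity $n_0=n/2$ and eigenvalues $\nu_1,\dots,\nu_J\in[-1,-g]$ of multiplicities $n_i\ge r$. These are chosen in Lemmas A.6 and A.7. Put $\mu_i=n_i/n$, and let $e_{i,j}$ be the $j$-th coordinate vector of the $i$-th eigenspace. Let $V^\circ$ and $U^\circ$ have $j$-th columns $e_{0,j}$ and $\sum_{i=0}^J\sqrt{\mu_i}\,e_{i,j}$, respectively, for $j\le r$. For a Haar-distributed orthogonal matrix $O$, take

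$$H=ODO^\top,\qquad U=OU^\circ,\qquad V=OV^\circ .$$

In the exact case, $f_\gamma=f$. In the noisy case, $f_\gamma=f+\frac\sigma8y_0^\top\Xi_\gamma y_0$. The $\Xi_\gamma$ are independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. For $\|v\|\le1$, the vector $\frac\sigma4\Xi_\gamma v$ is a centered Gaussian with mean squared norm at most $\sigma^2/8$. Its exponential moment in Assumption 3.2 is at most $(1-1/4)^{-1/2}<e$, so that assumption holds.

**The game.** A player is given $U$. All $K$ blocks are initially closed. There are two kinds of moves.

- A *product* submits $v$ and receives $Hv$. In the noisy case it submits $(\gamma,v)$ and receives $(H+\frac\sigma4\Xi_\gamma)v$.
- A *guess* submits a closed block $k$ and a matrix $Y\in\mathbb R^{n\times N}$ with orthonormal columns. If $\|V_k-YY^\top V_k\|\le\sqrt N/10$, the block opens and the player receives $V_k$. Otherwise the player is told that the guess failed.

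The player may make at most $N^5$ guesses, and wins by opening every block.

**Lemma A.5.** Suppose an algorithm with $Q\le N^4$ queries finds an ε-flat minimum of the random instance with probability $p_*$. Then some player with at most $2Q$ products wins with probability at least $p_*-o(1)$.

*Proof.* The player draws the keys and simulates the algorithm. At a query with matrix coordinate $X$, it first guesses each closed block $k$. It chooses $YY^\top$ to be a rank-$N$ orthogonal projector nearest to $N(E_k-2X)$.

If $\|X-X_k^*\|\le s/50$, then $N(E_k-2X)$ is within $\sqrt N/25$ of $V_kV_k^\top$. So $\|YY^\top-V_kV_k^\top\|\le2\sqrt N/25$, and the guess succeeds. Hence, for each block that stays closed, $\mathrm{lock}_k$ vanishes near the query point.

The player answers using (2), omitting $\mathrm{key}_k$ and $\mathrm{lock}_k$ for closed $k$. It knows every remaining term except the quadratic form of $H$, or of $H+\frac\sigma4\Xi_\gamma$. Two products supply the value, gradient and Hessian-vector product of that form. Its higher derivatives are zero.

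Call it an *accident* if a query or the output has $\|z_k\|\le3$ and $t_k\ge\alpha^2s$ for a block that is still closed. The simulation does not use $u_k$ while block $k$ is closed. By Markov's inequality, an accident thus has probability at most

$$\frac{9(Q+1)K}{n\alpha^4s^2}=o(1).$$

Without an accident, the omitted keys also vanish near each query, so the simulation is exact. By Lemma A.4, an ε-flat output has $\|z_k\|\le3$ and $t_k\ge\alpha^2s$ for all $k$. In the absence of an accident, such an output requires every block to be open. ∎

### A.4 The game with exact products

**Lemma A.6.** Let $T=\lfloor r/(5\sqrt g)\rfloor$. There is a choice of $D$ for which every player using at most $T$ exact products wins with probability $o(1)$.

*Proof.* We may assume that exactly $T$ products are made.

*Step 1: the spectrum.* The map

$$\lambda(\zeta)=-\frac{1+g}2+\frac{1-g}4(\zeta+\zeta^{-1})$$

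sends the unit circle onto $[-1,-g]$. It sends $\zeta_0=(1-\sqrt g)/(1+\sqrt g)$ to $0$, and $\log(1/\zeta_0)\le3\sqrt g$. Let ω be the image under this map of the Poisson measure of the circle at $\zeta_0$.

If $h$ is a polynomial of degree at most $T$, then $\zeta^Th(\lambda(\zeta))$ is a polynomial in ζ. Its log-modulus is subharmonic, which gives

$$\log|h(0)|\le3T\sqrt g+\int\log|h|\,d\omega .\tag{5}$$

Let $\nu_i$ and $\omega_i$, for $1\le i\le J=T+1$, be the nodes and weights of Gauss quadrature for ω. The weights are positive, and the rule is exact up to degree $2T+1$. Choose multiplicities with

$$\sum_{i\ge1}n_i=n/2,\qquad n_i\ge\frac{\omega_in}4+\frac n{8J}.$$

*Step 2: exposing the rotation.* Let $m=2N^6$. Let $G\in\mathbb R^{n\times m}$ consist of $U^\circ$ followed by independent $\mathcal N(0,I/n)$ columns. We sample $O$ as the game proceeds, maintaining its restriction to a subspace $\mathcal K$.

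- To reveal $Oa$ for a known $a\notin\mathcal K$, map the normalized component of $a$ in $\mathcal K^\perp$ to a uniform unit vector of $(O\mathcal K)^\perp$.
- When the player submits $v\notin O\mathcal K$, take the next unused Gaussian column of $G$. Map its normalized component in $\mathcal K^\perp$ to the normalized component of $v$ in $(O\mathcal K)^\perp$.

In each case, enlarge $\mathcal K$ accordingly. Conditional on the history, the unexposed part of $O$ remains Haar distributed. So this procedure generates the game with the correct law.

We use the second rule for every product vector and every column of a guess. The outcome of a guess is then determined by $O^\top Y$ and $V_k^\circ$. We use the first rule only to reveal $U$, the products, and the opened blocks.

Since $DV^\circ=0$, induction on the moves gives vectors $a_1,\dots,a_T$ with

$$a_j\in\operatorname{span}(G,Da_1,\dots,Da_{j-1})\tag{6}$$

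such that the $j$-th product returns $ODa_j$. Moreover, $O^\top$ maps each submitted vector into the span of $G$, the earlier $Da_j$, and the blocks $V_k^\circ$ opened earlier.

Let $G_i$ consist of the rows of $G$ in the $i$-th eigenspace. Each entry of $G_i^\top G_i/\mu_i-I$ has mean zero and variance at most $2/n_i$. By Markov's inequality, except with probability $\sum_i8m^2/n_i=o(1)$, all these matrices have norm at most $1/2$. In that case

$$\|G_0\|_{\rm op}\le1,\qquad G_i^\top G_i\succeq\tfrac18\omega_iI\quad(i\ge1).\tag{7}$$

We show that a win is impossible when (7) holds.

*Step 3: a triangular matrix.* Suppose the player wins, and relabel the blocks in order of opening. Let $Y_k$ be the successful guess for block $k$. Put $Z_k=O^\top Y_kY_k^\top V_k$ and $Z=[Z_1,\dots,Z_K]$. Then $\|Z-V^\circ\|\le\sqrt r/10$.

By Step 2, we can write $Z=Z'+V^\circ C$. Here $C$ is strictly block upper triangular, and the columns of $Z'$ lie in $\operatorname{span}(G,Da_1,\dots,Da_T)$. With $R=V^{\circ\top}(Z-V^\circ)$,

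$$V^{\circ\top}Z'-R=I-C,\qquad\|R\|\le\sqrt r/10 .\tag{8}$$

No bound on $C$ will be needed.

*Step 4: a determinant of degree at most $T$.* Let $\mathbf a=[a_1,\dots,a_T]$. By (6), we have $\mathbf a=GB+D\mathbf aM$ with $M\in\mathbb R^{T\times T}$ strictly upper triangular. Likewise $Z'=GB'+D\mathbf aM'$. Define the polynomial matrices

$$P(\lambda)=B'+\lambda B(I-\lambda M)^{-1}M',\qquad F(\lambda)=V^{\circ\top}GP(\lambda)-R .$$

The rows of $Z'$ in the $i$-th eigenspace are $G_iP(\nu_i)$. In particular, (8) gives $\det F(0)=\det(I-C)=1$.

Since $M^T=0$, the entries of $P$ have degree at most $T$. Since $\det(I-\lambda M)=1$, the Schur complement formula gives

$$\det F(\lambda)=\det\begin{pmatrix}I-\lambda M&-M'\\ \lambda V^{\circ\top}GB&V^{\circ\top}GB'-R\end{pmatrix}.$$

Only the first $T$ columns depend on λ, and they do so affinely. Hence $\det F$ also has degree at most $T$. This is the classical McMillan degree bound from linear systems theory (Kailath, 1980).

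*Step 5: the contradiction.* Outside the kernel of $D$, the rows of $Z'$ agree with those of $Z-V^\circ$. By exactness of the quadrature and (7),

$$\int\|P\|^2d\omega=\sum_{i\ge1}\omega_i\|P(\nu_i)\|^2\le8\sum_{i\ge1}\|G_iP(\nu_i)\|^2\le\frac{8r}{100}.$$

Therefore $\int\|F\|^2d\omega\le(\sqrt8+1)^2r/100\le r/4$. The inequality $|\det F|\le(\|F\|^2/r)^{r/2}$ and Jensen's inequality give

$$\int\log|\det F|\,d\omega\le-r\log2 .$$

Applying (5) to $h=\det F$ yields $r\log2\le3T\sqrt g\le3r/5$, which is false. ∎

### A.5 The game with noisy products

**Lemma A.7.** Let $\sigma\in(0,1]$, and take $J=1$ and $\nu_1=-g$. There is a universal $c_1>0$ such that every player using $T\le c_1\sigma^2r/g^2$ noisy products wins with probability at most $1/4$.

*Proof.* Compare the game with a null game in which products return $\frac\sigma4\Xi_\gamma v$ and guesses work as before. Let $p_1$ and $p_0$ be the winning probabilities in the true and null games.

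*The two games are close.* Condition on $O$ and the player's random seed. Consider a product with mini-batch γ, and let $\Pi'$ project onto the orthogonal complement of the vectors previously submitted with γ. By linearity, we may assume that $v$ is a unit vector with $\Pi'v=v$. By symmetry of the matrices, only the $\Pi'$ component of the answer is new.

Given the history, $\Pi'\Xi_\gamma\Pi'$ retains its original Gaussian law. The new component is therefore Gaussian with covariance $\frac{\sigma^2}{16n}(\Pi'+vv^\top)$ in both games. The means differ by at most $\|H\|_{\rm op}=g$, so this answer contributes at most $8ng^2/\sigma^2$ to the relative entropy. Guesses contribute nothing. By the chain rule and data processing,

$$p_1\log(1/p_0)\le8Tng^2/\sigma^2+\log2 .$$

*The null game is rarely won.* Put $Z=\sqrt2V-U$, with blocks $Z_k$. Then $[U,Z]$ is a uniform orthonormal $2r$-frame. A successful guess has $\|Y^\top V_k\|^2\ge0.99N$, and hence

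$$\|Y^\top Z_k\|\ge(\sqrt{1.98}-1)\sqrt N\ge0.4\sqrt N .$$

Given $U$ and any set of other blocks of $Z$, the matrix $Z_k$ is a uniform $N$-frame in a space of dimension $n'\ge n/2$. For fixed $Y$, the function $\|Y^\top Z_k\|$ is 1-Lipschitz and has mean at most $N/\sqrt{n'}$. A function on $SO(n')$ that is 1-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-(n'-2)t^2/24}$ (Meckes, 2019, Theorem 5.17). So a fixed guess succeeds with conditional probability at most $e^{-c_2nN}$, for a universal $c_2>0$.

Now condition on the seed, on $U$, and on all $\Xi_\gamma$. There are at most $N^{5K}$ possibilities for the positions of the $K$ successes among the guesses. Fix one, and run the player with successes declared at exactly those positions. Each declared successful guess depends only on previously opened blocks. All $K$ are therefore correct with probability at most $e^{-c_2nNK}$. A union bound gives

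$$p_0\le N^{5K}e^{-c_2nr}\le e^{-c_2nr/2}.$$

Taking $c_1=c_2/100$ completes the proof. ∎

**Proof of Theorem 4.1.** Our parameters satisfy

$$\frac r{\sqrt g}\asymp\frac{\varepsilon^{-5}}{\log(1/\varepsilon)},\qquad\frac r{g^2}\asymp\frac{\varepsilon^{-8}}{\log(1/\varepsilon)},$$

with universal constants once α is fixed. If $\sigma^2\le\varepsilon^3$, use the exact instance, which satisfies Assumption 3.2 for every σ. Otherwise use the noisy instance.

For small $c$, the number of queries $Q$ is at most $N^4$, and $2Q$ is within the budget of Lemma A.6 or Lemma A.7, respectively. By Lemma A.5, the algorithm succeeds on the random instance with probability at most $1/4+o(1)$. Some fixed choice of $O,u_1,\dots,u_K$ therefore gives success probability at most $1/2$. Lemma A.2 verifies Assumption 3.1, and the simulation in Lemma A.5 covers all higher derivatives. ∎

## B Proof of Theorem 5.1

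Notation introduced in Appendix A is not used here.

### B.1 Estimating an eigenvector without a gap

**Lemma B.1.** Let $H$ be a symmetric $d\times d$ matrix with spectrum in $[1/2,1]$. Suppose we can multiply by independent random matrices $\hat H$ with $\mathbb E\hat H=H$ and $\mathbb E\|(\hat H-H)v\|^2\le\sigma^2\|v\|^2$. For $\delta,p\in(0,1/2)$, one can find a unit vector $v$ with $v^\top Hv\ge\lambda_1(H)-4\delta$, with probability at least $1-p$, using

$$(\delta^{-1/2}+\sigma^2\delta^{-2})\operatorname{polylog}\big(d/(\delta p)\big)$$

products.

*Proof.* Set

$$J=\lceil\log_2(80\sqrt d)\rceil,\qquad q=\lceil\sqrt{80J/\delta}\rceil,\qquad b=\max\big(1,\lceil3200Jq^3\sigma^2\rceil\big).$$

For a threshold $\ell\in[1/2,1]$, a *sweep* maps $y_0$ to $y_q$ by the recurrence

$$y_{-1}=0,\qquad y_{t+1}=\tfrac2\ell H_ty_t-y_{t-1}.$$

Each $H_t$ averages $b$ fresh matrices. A *trial* applies $J$ successive sweeps to a standard Gaussian vector. We claim that if $\lambda_1(H)\ge\ell$, then with probability at least $1/2$ some sweep outputs a nonzero vector with Rayleigh quotient at least $\ell-\delta$.

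*One sweep.* Let $\mathsf U_t$ be the Chebyshev polynomial of the second kind, and put $a_t=\mathsf U_t(\lambda_1(H)/\ell)$. Then $a_t=\|\mathsf U_t(H/\ell)\|_{\rm op}\ge t+1$, and $a_t$ increases with $t$. The identity $\mathsf U_j\mathsf U_k=\sum_{i=0}^{\min(j,k)}\mathsf U_{j+k-2i}$ gives $a_ja_{t-1-j}\le qa_t$ for $j<t\le q$. Solving the recurrence gives

$$y_t=\mathsf U_t(H/\ell)y_0+\sum_{j<t}\mathsf U_{t-1-j}(H/\ell)e_j,\qquad e_j=\tfrac2\ell(H_j-H)y_j .$$

The $e_j$ are martingale differences with $\mathbb E\|e_j\|^2\le\nu\,\mathbb E\|y_j\|^2$, where $\nu=1/(200Jq^3)$. By induction on $t\le q$,

$$\mathbb E\|y_t\|^2\le(1+2\nu q^3)a_t^2\|y_0\|^2 .$$

Also $(\ell-\lambda)_+\mathsf U_t(\lambda/\ell)^2\le1$ for $\lambda\ge0$, because $(1-x^2)\mathsf U_t(x)^2\le1$ on $[-1,1]$. Writing $\Lambda=(\ell I-H)_+$, we obtain

$$\mathbb E\,y_q^\top\Lambda y_q\le(1+2\nu qa_q^2)\|y_0\|^2\le2a_q^2\|y_0\|^2/q^2 .$$

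*One trial.* Let $R_j$ be the linear map of sweep $j$ divided by $a_q$. Let $v_0$ be the Gaussian start, and put $v_j=R_jv_{j-1}$. For a unit top eigenvector $u$, the variable $u^\top R_J\cdots R_1u$ has mean $1$ and second moment at most $e^{0.01}$. So it is at least $1/2$ except with probability $0.05$.

On this event, $|u^\top v_J|\ge1/20$ except with probability $0.08$. Moreover, $\|v_0\|\le4\sqrt d$ except with probability $1/16$. Together these bounds give $\|v_J\|\ge2^{-J}\|v_0\|$. Hence some $j$ has $\|v_j\|\ge\|v_{j-1}\|/2>0$.

By Markov's inequality, $v_j^\top\Lambda v_j\le20J\|v_{j-1}\|^2/q^2$ for all $j$, except with probability $0.1$. Since $H\succeq\ell I-\Lambda$, the selected $v_j$ has Rayleigh quotient at least $\ell-80J/q^2\ge\ell-\delta$. The claim follows.

*Bisection.* Start with $[\ell_-,\ell_+]=[1/2,1]$ and store any unit vector. At the midpoint $\ell$, run $O(\log(1/(\delta p)))$ trials. Estimate the Rayleigh quotient of each nonzero output to within δ, by a median of means of $O(1+\sigma^2/\delta^2)$ samples each. If some estimate is at least $\ell-2\delta$, store that vector and set $\ell_-=\ell$. Otherwise set $\ell_+=\ell$. Stop when $\ell_+-\ell_-\le\delta$.

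With probability at least $1-p$, two invariants hold throughout: $\lambda_1(H)\le\ell_+$, and the stored vector has quotient at least $\ell_--3\delta$. They give the stated accuracy. Each trial costs $Jqb=O(Jq+\sigma^2J^2q^4)$ products, which gives the stated total. ∎

### B.2 Descent along the manifold

In this section, constants in $O(\cdot)$ depend only on $L$, and ρ is sufficiently small. Set

$$M_*=100(L+1),\quad\beta=M_*+L,\quad\eta=1/\beta,\quad h=\eta\rho^2/2,\quad C_1=2L(L+1).$$

Step 1 of Algorithm 1 applies Lemma B.1 to $(\nabla^2f(x_k)+3\beta I)/(4\beta)$, with $\delta=\rho^2/(16\beta)$ and $p=\rho^5$. Its guarantee holds whenever $x_k\in\Gamma_1$ and $\|\nabla^2f(x_k)\|_{\rm op}\le\beta$.

For Step 2, we use an inequality of Juditsky and Nemirovski (2008). Independent centered Euclidean vectors with $\mathbb E\exp(\|\zeta_i\|^2/\sigma^2)\le e$ satisfy

$$\mathbb P\Big(\Big\|\sum_{i=1}^m\zeta_i\Big\|\ge C'(1+t)\sigma\sqrt m\Big)\le e^{-t^2/3}\qquad(t\ge0),\tag{9}$$

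where $C'$ is universal. Let $\zeta$ denote the noise in $(\hat g_++\hat g_-)/2$. Choose $m=O(1+\sigma^2\rho^{-4}\log(1/\rho))$ with a large enough constant. Conditional on $x_k$ and $v_k$, with $x_k\pm\rho v_k\in\Gamma_1$, we then have

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le\rho^4,\qquad\mathbb P(\|\zeta\|>\rho^2)\le\rho^5 .$$

For a constant $\kappa\ge8M_*$ to be chosen, define

$$M(x)=\min_{\theta\in\Gamma}\Big\{S(\theta)+\frac\kappa2\|x-\theta\|^2\Big\}\ge0 .$$

Let $\hat\theta_k$ be a minimizer for $x_k$, and put $r_k=\|x_k-\hat\theta_k\|$. The directional derivative of $S$ along Γ is the support function of the compact convex set $\partial_\Gamma S$. Optimality of $\hat\theta_k$ therefore gives

$$\kappa P_{\hat\theta_k}(x_k-\hat\theta_k)\in\partial_\Gamma S(\hat\theta_k).$$

So $x_k$ is a $\kappa r_k$-flat minimum.

Call step $k$ *good* if $M(x_k)\le M_*$, $\operatorname{dist}(x_k,\Gamma)\le C_1\rho^2$, and $v_k$ has the accuracy required in Algorithm 1. Fix a good step and drop the index $k$. Let θ be a nearest point of Γ to $x$, and put $e=x-\theta$.

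The vector $e$ is normal to Γ at θ. The condition $M(x)\le M_*$ gives $\|e\|\le r\le1/2$ and $S(\hat\theta)\le M_*$. By the bound on $\nabla^3f$, the Hessians at $x$ and θ then have operator norm at most β. All Taylor expansions below take place in $\Gamma_1$.

**The iterates stay near Γ.** We have $\|\nabla f(x)-\nabla^2f(\theta)e\|\le L\|e\|^2$. The left side of (1) is within $L\rho^2$ of $\nabla f(x)$. If $\|\zeta\|\le\rho^2$, the next iterate $x^+$ thus satisfies

$$\|x^+-\theta\|\le(1-\eta/L)\|e\|+\eta L\|e\|^2+\eta(L+1)\rho^2\le C_1\rho^2 .\tag{10}$$

**The envelope decreases.** Put $a=\nabla^3f(x)[vv^\top]$. By (1), conditional on $x$ and $v$,

$$\mathbb E(x^+-x)=-\eta\nabla f(x)-ha+O(\rho^3),\qquad\mathbb E\|x^+-x\|^2=O(\rho^4).$$

The gradient vanishes at both θ and $\hat\theta$, and $\|\hat\theta-\theta\|\le2r$. So $\nabla^2f(\theta)(\hat\theta-\theta)=O(r^2)$, and

$$\langle\nabla f(x),x-\hat\theta\rangle=\langle\nabla^2f(\theta)e,\ e+\theta-\hat\theta\rangle+O(\rho^4)=O\big(\rho^2(\rho^2+r^2)\big).$$

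Next, expanding $v^\top\nabla^2f(\cdot)v$ around $x$ gives

$$S(\hat\theta)\ge S(x)-\rho^2+\langle a,\hat\theta-x\rangle-Lr^2/2 .$$

Optimality of $\hat\theta$ gives

$$S(x)\ge S(\theta)-L\|e\|\ge S(\hat\theta)+\tfrac\kappa2(r^2-\|e\|^2)-L\|e\| .$$

For small ρ we have $\kappa\|e\|^2\le\rho^2$. Combining the last two displays,

$$\langle a,x-\hat\theta\rangle\ge(\kappa-L)r^2/2-O(\rho^2).$$

Now use $\hat\theta$ as a competitor in $M(x^+)$, and bound $\rho^3r$ by $\rho^2(\rho^2+r^2)$. We obtain

$$\begin{aligned}\mathbb EM(x^+)&\le M(x)+\kappa\langle x-\hat\theta,\mathbb E(x^+-x)\rangle+\tfrac\kappa2\mathbb E\|x^+-x\|^2\\&\le M(x)-\kappa h\big[(\kappa/2-C_2)r^2-C_2\rho^2\big],\end{aligned}$$

where $C_2\ge1$ depends only on $L$. Choose $\kappa=\max(8M_*,2C_2+2)$. At every good step,

$$\mathbb EM(x^+)\le M(x)-\kappa hr^2+\kappa hC_2\rho^2 .\tag{11}$$

**Completing the proof.** Let $T=\lfloor1/(\kappa hC_2\rho^2)\rfloor=\Theta(\rho^{-4})$, and let $\bar k$ be the first step that is not good. By (11),

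$$M(x_{k\wedge\bar k})+\kappa h\sum_{j<k\wedge\bar k}r_j^2+(T-k\wedge\bar k)\,\kappa hC_2\rho^2,\qquad 0\le k\le T,$$

is a nonnegative supermartingale with initial value at most $L+1$. By the maximal inequality, it exceeds $M_*$ with probability at most $0.01$. By (10) and Lemma B.1, the other ways to have $\bar k<T$ have total probability at most $2T\rho^5=O(\rho)$. Hence $\mathbb P(\bar k<T)\le0.02$.

For the uniformly chosen output index $k$,

$$\mathbb E\big[r_k^2\,\mathbf 1_{k<\bar k}\big]\le\frac{L+1}{\kappa hT}=O(\rho^2).$$

Markov's inequality gives $\kappa r_k\le C_3\rho$ with probability at least $2/3$, where $C_3$ depends only on $L$. Take $\rho=\varepsilon/C_3$. Each of the $T=\Theta(\varepsilon^{-4})$ steps uses $\widetilde O(\varepsilon^{-1}+\sigma^2\varepsilon^{-4})$ queries, which proves the theorem. ∎

## C Limitations

Our bounds match only up to logarithms in $d$ and $1/\varepsilon$, and we do not track the dependence on $L$. The lower bound is a worst-case result. It needs a dimension that is a large polynomial in $1/\varepsilon$, and it uses top eigenvalues of high multiplicity. Reusing eigenvectors may well help on particular networks or under a persistent spectral gap. The upper bound concerns Algorithm 1, and does not cover the original Eigen-SAM update. Finally, our criterion is approximate stationarity of sharpness, and we make no claim about global flatness or generalization.
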